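\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newcommand{\Shat}{\hat{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTNI}{\mathrm{OPT}_{\mathrm{NI}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\crefname{assumption}{Assumption}{Assumptions}
\crefformat{equation}{Eq.~(#2#1#3)}

\begin{document}

\begin{frontmatter}

\title{Idle phases in the random multi-phase time minimization transportation problem: a proportionality law and a sharp-threshold criterion}
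\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $p$-phase time minimization transportation problem every link belongs to one phase, and the sum of the longest times used in the phases is minimized. We ask how likely a given phase is to be idle at the optimum when the times are uniform and Phase-$k$ receives a random share $\pi_k$ of the links. We prove an exact law, valid for all availabilities and requirements: as long as the optimal value lies within the range of the link times, the probability that a phase is used is proportional to its share. If feasibility on a random link set has a sharp threshold at a vanishing density, Phase-$k$ is idle with limiting probability $1-\pi_k/\max_j\pi_j$. For equal shares and vanishing critical density, idle phases disappear if and only if the threshold is sharp. These results hold for sums of bottlenecks over any set system. Kamalahasan, Paladugu and Khurana observed that, for three equal phases, the frequency with which non-idleness raises the optimum levels off at 30--40\%. We show that this plateau does not persist. For their distribution of availabilities and requirements, with $n$ terminals and continuous times, the probability is $(p+o(1))/(\ln n\,\ln\ln n)$. With integer times in a fixed range it tends to one.
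\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The time minimization transportation problem of Hammer~\cite{Hammer} asks for a shipping plan whose slowest used link is as fast as possible. In the three-phase version of Jain, Dahiya and Verma~\cite{Jain}, each link is assigned to one phase, and the three bottleneck times are added. Objectives of this kind have also been studied for matchings and spanning trees with categorized edges~\cite{RicheyPunnen}. Recent work treats the complexity of such sums when the number of terms is part of the input~\cite{Friemel,Waves}.

An optimal plan need not use every phase. Kamalahasan, Paladugu and Khurana~\cite{KPK} added the requirement that no phase be idle, and solved the resulting problem in strongly polynomial time for each fixed number of phases. They also measured how often the requirement \emph{binds}, that is, raises the optimal value. On random instances with three phases of equal size, the frequency was 55\% at size $10\times10$ and stayed between 30 and 40\% from $30\times30$ to $50\times50$, which they describe as a levelling off.

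This paper asks what determines the probability that a phase is idle. One might expect the answer to depend on the details of the availabilities and requirements. It turns out to depend, in the limit, only on the relative sizes of the phases, provided that feasibility has a sharp threshold at a vanishing density. A phase with two thirds as many links as the largest phase is then used with probability tending to $2/3$. Phases of equal size are the critical case, in which idleness disappears, and for the distribution of~\cite{KPK} it disappears extremely slowly.

The method uses one symmetry. Join the time axes of two phases at both ends to form a circle, and rotate the circle. The fastest links of one phase become the fastest links of the other, and the distribution of the instance does not change. The rate at which the optimal value changes records which of the two phases are in use. Our contributions are the following.
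\begin{enumerate}
\item \emph{Proportionality law} (the main result). For times uniform on $(0,1)$, the probability that Phase-$k$ is used and the optimal value is below $u\le1$ equals $\pi_k$ times a number that does not depend on $k$ (\cref{thm:prop}). This is an identity for every instance size.
\item \emph{Limiting probabilities.} The probability that a given largest phase is idle and the optimal value lies in $(\alpha,\beta]$ is at most $(p-1)\ln(\beta/\alpha)$ (\cref{thm:largest}). The constant is optimal within a factor $e$ (\cref{rem:tight}). Under a sharp threshold, Phase-$k$ is therefore used with limiting probability $\pi_k/\max_j\pi_j$ (\cref{thm:limit}).
\item \emph{A criterion for equal shares.} When the critical density tends to zero, non-idleness binds with vanishing probability if and only if the threshold is sharp (\cref{thm:iff}). This property is thus the same for every $p\ge2$.
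\item \emph{Exact rates.} For the availabilities and requirements of~\cite{KPK} and equal shares, we find the asymptotic probability of exactly $d$ idle phases, for every $d$ (\cref{thm:rate}). For integer times in $[1,r]$ we locate the range $r$, of order $n/\ln n$, at which the binding probability drops from one to zero (\cref{cor:integer}).
\end{enumerate}

Apart from the experiments of~\cite{KPK}, the closest earlier work is that of Fill, Naiman and Sun~\cite{FNS} and Fill~\cite{Fill}. They study the smallest coordinate sum on the Pareto frontier of independent exponential vectors, and among their maxima. \Cref{sec:generator} adapts the idea, used in~\cite{FNS}, of counting the minimal points of a random up-set according to their support. The main theorems of those papers concern the minimum value, whereas we need the probability of the rare event that the minimizer has a zero coordinate. For a single phase, random bottleneck assignment is analyzed in~\cite{Pferschy,Spivey}, and feasibility under random capacities in~\cite{HassinZemel}. We are not aware of an earlier theorem on idle phases in random instances.

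\Cref{sec:model} defines the random model and \cref{sec:rotation} the rotation. \Cref{sec:theory} proves the general results, and \cref{sec:generator} treats the distribution of~\cite{KPK}. \Cref{sec:examples} gives examples, \cref{sec:discussion} discusses related methods and limitations, and \cref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:model}

\subsection{Data and notation}

There are $m$ origins with availabilities $a_i$ and $n$ terminals with requirements $b_j$. These \emph{margins} are positive integers with common total $Q$. The number $p\ge2$ of phases is fixed. Each of the $mn$ links $w$ has a phase $\varphi_w\in[p]=\{1,\dots,p\}$ and a time $t_w>0$.

Let $\Shat$ be the finite set of non-negative integer matrices with row sums $a$ and column sums $b$. For $X\in\Shat$, let $T_k(X)$ be the largest time of a Phase-$k$ link in the support of $X$, or $0$ if there is none. The solution $X$ \emph{uses} Phase-$k$ if $T_k(X)>0$, and leaves it \emph{idle} otherwise. Its \emph{value} is $\sum_kT_k(X)$. For $K\subseteq[p]$, let $\OPT_K$ be the least value of a solution that uses all phases in $K$, with $\min\emptyset=+\infty$. The two optimal values compared in~\cite{KPK} are $\OPT=\OPT_\emptyset$ and $\OPTNI=\OPT_{[p]}$.

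A set of links is \emph{feasible} if it contains the support of some $X\in\Shat$. A vector $x\in[0,\infty)^p$ \emph{admits} the link $w$ if $t_w\le x_{\varphi_w}$, and $x$ is feasible if the set of links it admits is feasible. We write $|x|$ for the $\ell^1$-norm. Then
\[
\OPT=\min\{|x|:\ x\text{ is feasible}\},
\]
and the minimizers are exactly the vectors $(T_k(X))_k$ of the optimal solutions.

\subsection{The random model}

\begin{assumption}\label{ass:random}
All phases and times are independent. Each time is uniform on $(0,1)$, and $\PP(\varphi_w=k)=\pi_k$, where the \emph{shares} $\pi_k>0$ are fixed and sum to one.
\end{assumption}

This assumption is in force throughout. We put $\pi_*=\max_k\pi_k$. By \emph{integer times} we mean the variant in which $t_w$ is replaced by $\lceil rt_w\rceil$, which is uniform on $\{1,\dots,r\}$.

With continuous times, distinct sets of links almost surely have distinct sums of times, so all optimal solutions have the same vector of phase times. Let $B_k$ be the event that they use Phase-$k$, and let $D$ be the number of phases they leave idle. Then $\OPTNI>\OPT$ if and only if $D\ge1$.

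\begin{definition}\label{def:sharp}
Let $\mu(q)$ be the probability that a random set containing each link independently with probability $q$ is feasible. Consider a sequence of margins, and a sequence of positive numbers $q\to0$; the index is suppressed. We call $q$ a \emph{sharp threshold} if $\mu((1-\eps)q)\to0$ and $\mu((1+\eps)q)\to1$ for every $\eps\in(0,1)$.
\end{definition}

For example, $(\ln n)/n$ is a sharp threshold for unit margins, where feasibility means containing a perfect matching~\cite{ErdosRenyi}. A vector $x\in[0,1]^p$ is feasible with probability $\mu(\sum_k\pi_kx_k)$.

\begin{remark}[Other set systems]\label{rem:general}
\Cref{sec:rotation,sec:theory} use only that the supports of the solutions form a non-empty family of non-empty subsets of a finite set. Their results therefore apply equally to paths, spanning trees, matchings and any other such family.
\end{remark}

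The experiments of~\cite{KPK} prescribe the phase sizes instead of drawing the phases independently. The difference is negligible when the optimal value is small. We use the bound
\begin{equation}\label{eq:BH}
d_{\mathrm{TV}}\big(\mathrm{Bin}(N,\beta),\mathrm{Poi}(N\beta)\big)\le\beta
\end{equation}
on the total variation distance, which follows from~\cite[Theorem~1]{BarbourHall}.

\begin{lemma}\label{lem:sizes}
Suppose that the links are instead partitioned uniformly at random into phases of prescribed sizes $\pi_kmn+O(1)$. Then the law of the set of links with time at most $\beta$, together with their phases and times, changes by $O(\beta)$ in total variation.
\end{lemma}

\begin{proof}
Given the number of such links in each phase, the two laws coincide. Under \cref{ass:random} these numbers arise by splitting a $\mathrm{Bin}(mn,\beta)$ variable multinomially. With prescribed sizes they are independent binomial variables with means $\pi_kmn\beta+O(\beta)$. By \cref{eq:BH}, both vectors are within $O(\beta)$ of independent Poisson variables with means $\pi_kmn\beta$.
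\end{proof}

\section{The two-phase rotation}\label{sec:rotation}

\subsection{Definition and effect on the optimal value}

We write $\omega$ for an outcome of all phases and times.

\begin{definition}\label{def:rot}
Let $j\ne k$ be phases. Form a circle by identifying the endpoints of $[-\pi_j,\pi_k]$. Place a Phase-$j$ link of time $t$ at $-\pi_jt$, and a Phase-$k$ link of time $t$ at $\pi_kt$. The \emph{rotation} $R_h=R^{j,k}_h$ moves all these links forward by $\pi_jh$ and reads their new phases and times from their new positions. Links of other phases are unchanged.
\end{definition}

A link that lies on the circle is uniformly distributed on it, so $R_h$ preserves the law of $\omega$. Put $\theta=\pi_j/\pi_k$. As $h$ increases, Phase-$j$ times decrease at rate $1$ and Phase-$k$ times increase at rate $\theta$. A link passes from Phase-$j$ to Phase-$k$ when its time is $0$, and passes back when its time is $1$.

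\begin{lemma}\label{lem:derivative}
Let $0<u\le1$ and $W=\min\{\OPT,u\}$. The function $h\mapsto W(R_h\omega)$ is Lipschitz with constant $\max\{1,\theta\}$. For almost every $\omega$, its derivative at $h=0$ is
\[
(\theta\ind_{B_k}-\ind_{B_j})\,\ind_{\{\OPT<u\}} .
\]
\end{lemma}

\begin{proof}
Fix $X\in\Shat$. Between the moments at which a link changes phase, the value of $X$ in $R_h\omega$ is linear in $h$, with slope $\theta\ind_{\{T_k(X)>0\}}-\ind_{\{T_j(X)>0\}}$. The value is continuous when a link changes phase at time $0$. When a link of $X$ changes phase at time $1$, both one-sided limits of the value are at least $1\ge u$. The minimum of $u$ and the value of $X$ is therefore Lipschitz with the stated constant, and so is its minimum over $X$.

Almost surely $\OPT\ne u$, and all optimal solutions use the same phases. For small $|h|$ no link changes phase, and no non-optimal solution becomes optimal. This gives the derivative.
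\end{proof}

\subsection{Rotating into an idle phase}

Suppose that a solution leaves a largest phase idle. Rotating one of its other phases into the idle one either lowers its value or makes it use the idle phase at no extra cost. This observation gives the next lemma.

\begin{lemma}\label{lem:return}
Let $\pi_k=\pi_*$, $K\subseteq[p]\setminus\{k\}$, $v\ge0$ and $h>0$, and let
\[
H=\{v<\OPT_K\le v+h<\OPT_{K\cup\{k\}}\}.
\]
Then $\EE[\OPT_K;H]\le(p-1)h$. For equal shares, the same holds with integer times, integer $v$ and $h=1$.
\end{lemma}

\begin{proof}
For $\omega\in H$, let $X$ be the first solution, in a fixed order of $\Shat$, that attains $\OPT_K$, and write $T_j=T_j(X)$. By the definition of $H$, this solution leaves Phase-$k$ idle. Fix $j\ne k$, so that $\theta\le1$.

Let $i\ge1$ be an integer with $ih<T_j$. We claim that $R_{ih}\omega\notin H$. In $R_{ih}\omega$, the Phase-$j$ time of $X$ is $T_j-ih>0$, its Phase-$k$ time is at most $\theta ih\le ih$, and its other phase times are unchanged. In particular, $X$ still uses all phases in $K$. If it leaves Phase-$k$ idle, then $\OPT_K(R_{ih}\omega)\le v+h-ih\le v$. Otherwise $\OPT_{K\cup\{k\}}(R_{ih}\omega)\le v+h$. Either way the claim holds.

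It follows that the sets $R_{ih}(H\cap\{T_j>ih\})$, $i=0,1,\dots$, are pairwise disjoint. Indeed, $R_{ih}\omega=R_{i'h}\omega'$ with $i>i'$ would give $\omega'=R_{(i-i')h}\omega\notin H$. Since rotations preserve probability,
\[
1\ \ge\ \sum_{i\ge0}\PP(H,\ T_j>ih)\ \ge\ \EE[T_j;H]/h .
\]
Summing over $j\ne k$ proves the bound.

For integer times and equal shares, apply $R_{i/r}$ to the underlying continuous times. A Phase-$j$ link of integer time $t>i$ receives time $t-i$. One of time $t\le i$ moves to Phase-$k$ with time $i+1-t\le i$. The same argument then applies with $h=1$.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

\subsection{The proportionality law}

\begin{theorem}[Proportionality law]\label{thm:prop}
For all margins, all shares and $0<u\le1$,
\[
\frac{\PP(B_1,\ \OPT<u)}{\pi_1}=\dots=\frac{\PP(B_p,\ \OPT<u)}{\pi_p}.
\]
In particular, $\PP(\OPTNI>\OPT)\ge(1-\pi_k/\pi_*)\,\PP(\OPT<1)$ for every $k$.
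\end{theorem}

\begin{proof}
The expectation of $W(R^{j,k}_h\omega)$ does not depend on $h$. By \cref{lem:derivative} and dominated convergence, it may be differentiated at $h=0$ under the expectation, which gives
\[
0=\frac{\pi_j}{\pi_k}\,\PP(B_k,\ \OPT<u)-\PP(B_j,\ \OPT<u).
\]
Taking $\pi_j=\pi_*$ and $u=1$ gives $\PP(B_k,\ \OPT<1)\le(\pi_k/\pi_*)\,\PP(\OPT<1)$, and the last statement follows.
\end{proof}

\subsection{The largest phases}

\Cref{thm:prop} reduces the question to a phase of largest share. Such a phase can be idle only to the extent that the optimal value fluctuates.

\begin{theorem}\label{thm:largest}
The following hold for all margins.
\begin{itemize}
\item[(a)] If $\pi_k=\pi_*$ and $0<\alpha<\beta$, then $\PP(B_k^c,\ \alpha<\OPT\le\beta)\le(p-1)\ln(\beta/\alpha)$.
\item[(b)] For equal shares and integer times, $\PP(\OPT=v<\OPTNI)\le p(p-1)/v$ for every integer $v\ge1$.
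\end{itemize}
\end{theorem}

\begin{proof}
(a) Divide $(\alpha,\beta]$ into $N$ intervals of length $h$, and apply \cref{lem:return} with $K=\emptyset$ to each of them. This gives
\[
\PP\big(\alpha<\OPT\le\beta,\ \OPT_{\{k\}}>\OPT+h\big)\le\sum_{i=0}^{N-1}\frac{(p-1)h}{\alpha+ih}.
\]
Let $N\to\infty$, and note that $B_k^c=\{\OPT_{\{k\}}>\OPT\}$ almost surely.

(b) If $\OPT=v<\OPTNI$, then $\OPT_{[k-1]}=v<\OPT_{[k]}$ for some $k\in[p]$. By \cref{lem:return}, with $v-1$ in place of $v$, each of these $p$ events has probability at most $(p-1)/v$.
\end{proof}

\begin{theorem}[Limiting probabilities]\label{thm:limit}
If $q\to0$ is a sharp threshold, then $\pi_*\OPT/q\to1$ in probability, and
\[
\PP(\text{Phase-$k$ is idle})\ \to\ 1-\pi_k/\pi_*\qquad(k\in[p]).
\]
This also holds for random margins that are independent of the phases and times, with $\mu$ averaged over the margins.
\end{theorem}

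\begin{proof}
Fix $\eps\in(0,1/2)$. The vector with entry $(1+\eps)q/\pi_*$ in one largest phase and zeros elsewhere is feasible with probability $\mu((1+\eps)q)\to1$.

Suppose that a vector $x$ with $|x|\le(1-2\eps)q/\pi_*$ is feasible. Round its entries up to multiples of $\eps q/(p\pi_*)$. The result is a feasible vector $y$ with $\sum_k\pi_ky_k\le(1-\eps)q$. The number of possible vectors $y$ is bounded in terms of $\eps$ and $p$, and each is feasible with probability tending to zero. This proves the convergence of $\OPT$.

\Cref{thm:largest}(a) now shows that a largest phase is idle with probability at most $(p-1)\ln\frac{1+\eps}{1-2\eps}+o(1)$. As $\eps$ is arbitrary, this probability tends to zero. Since $\PP(\OPT<1)\to1$, \cref{thm:prop} gives the limit for the other phases. For random margins, \cref{thm:prop,thm:largest} hold conditionally on the margins and can be averaged.
\end{proof}

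\subsection{Equal shares and sharp thresholds}

For equal shares there is a converse to \cref{thm:largest}: the optimal value cannot fluctuate unless phases are idle.

\begin{proposition}\label{prop:converse}
Let the shares be equal, and let $F(v)=\PP(\OPT\le v)$. For all fixed margins and $0<u\le1/3$,
\[
\PP(\OPTNI>\OPT)\ \ge\ \frac1{(p-1)u}\int_0^uF(v)\,(1-F(v))\,dv .
\]
\end{proposition}

\begin{proof}
Let $W=\min\{\OPT,u\}$. Since $\theta=1$, the derivative in \cref{lem:derivative} has absolute value at most $\ind_{\{D\ge1\}}$. Integrating along the rotation and using invariance gives $\EE|W(R_h\omega)-W(\omega)|\le h\,\PP(D\ge1)$. Let $\omega'$ be obtained from $\omega$ by applying $R^{j,p}_{2u}$ for $j=1,\dots,p-1$ in turn. Then
\begin{equation}\label{eq:move}
\EE|W(\omega')-W(\omega)|\le2u(p-1)\,\PP(D\ge1).
\end{equation}

After $R^{j,p}_{2u}$, the links of Phases $j$ and $p$ with time at most $u$ are those that were in Phase-$j$ with time in $[u,3u]$. Each Phase-$j$ with $j<p$ takes part in only one rotation. Hence, almost surely, no link has time at most $u$ in both $\omega$ and $\omega'$.

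Let $\xi_w=(\varphi_w,t_w)$ if $t_w\le u$, and $\xi_w=*$ otherwise. Define $\xi'_w$ in the same way from $\omega'$. The pairs $(\xi_w,\xi'_w)$ are independent, and each has at least one entry $*$. For $v<u$, the indicator $f$ of $\OPT(\omega)\le v$ is a function of $\xi$, and the indicator $g$ of $\OPT(\omega')\le v$ is a function of $\xi'$. Neither increases when an entry is changed to $*$.

Fix all pairs except that of one link $w$. Let $f_*$ and $g_*$ be the values of $f$ and $g$ when the entry of $w$ is $*$. The variables $f-f_*$ and $g-g_*$ are non-negative with product zero, so their conditional covariance is at most zero. Replacing $\xi'_w$ by an independent copy therefore does not decrease $\EE[fg]$. Doing so for one link after another gives $\EE[fg]\le F(v)^2$, and hence $\PP(f\ne g)\ge2F(v)(1-F(v))$. Finally, the left-hand side of \cref{eq:move} equals $\int_0^u\PP(f\ne g)\,dv$.
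\end{proof}

We also need Harris's inequality~\cite{Harris}: for events that are increasing in a family of independent real random variables, the probability of their intersection is at least the product of their probabilities.

\begin{theorem}[Sharp-threshold criterion]\label{thm:iff}
Let the shares be equal. For a sequence of fixed margins define $q$ by $\mu(q)=1/2$, and assume $q\to0$. Then $\PP(\OPTNI>\OPT)\to0$ if and only if $q$ is a sharp threshold.
\end{theorem}

\begin{proof}
($\Leftarrow$) This is \cref{thm:limit}.

($\Rightarrow$) The function $F$ is continuous. Let $v$ be the least number with $F(v)=1/2$. Since $F(pq)\ge\mu(q)$, we have $v\le pq\to0$. Fix $\eps\in(0,1)$. \Cref{prop:converse} with $u=2v$ gives
\[
\frac{\eps}{4(p-1)}\Big(F((1-\eps)v)+1-F((1+\eps)v)\Big)\le\PP(\OPTNI>\OPT)\to0 .
\]
In particular, $\mu((1-\eps)v/p)\le F((1-\eps)v)\to0$.

For the other side of the threshold, take independent exponential variables $\tau_{w,k}$ of rate $(1+\eps)/p$. Let $\varphi_w$ be the index $k$ that minimizes $\tau_{w,k}$, and put $t_w=1-\exp(-(1+\eps)\tau_{w,\varphi_w})$. This realizes \cref{ass:random}, and $\tau_{w,\varphi_w}\le t_w$ whenever $t_w$ is below a constant depending on $\eps$. Thus every link admitted by a sufficiently small vector $y$ belongs to
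\[
E^*(y)=\{w:\ \tau_{w,k}\le y_k\text{ for some }k\}.
\]
This set contains each link independently with probability at most $(1+\eps)|y|/p$.

By rounding up, we find $M=M(\eps,p)$ vectors $y$ with $|y|\le(1+2\eps)v$ such that every $x$ with $|x|\le(1+\eps)v$ lies below one of them. The events that $E^*(y)$ is infeasible are increasing in the variables $\tau_{w,k}$. Harris's inequality gives
\[
1-F((1+\eps)v)\ \ge\ \Big(1-\mu\big((1+\eps)(1+2\eps)v/p\big)\Big)^M .
\]
The left-hand side tends to zero. As $\eps$ is arbitrary, $v/p$ is a sharp threshold. Then $\mu(q)=1/2$ forces $q\sim v/p$, so $q$ is a sharp threshold as well.
\end{proof}

\section{The instance generator of Kamalahasan et al.}\label{sec:generator}

\subsection{Statement of the results}

\begin{assumption}\label{ass:gen}
For a constant $A$, we have $2\le a_i\le A$ for all $i$, and $2n\le Q\le An$. The vector $b$ is uniform among the vectors of $n$ positive integers with sum $Q$, independently of the phases and times.
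\end{assumption}

All estimates below are uniform in $a$ as $n\to\infty$. They therefore cover the generator of~\cite{KPK}, which draws $a_i$ from $[10,50]$, has $2/3\le m/n\le5/4$, and obtains $b$ from random cut points. Put
\[
L=\ln n,\qquad \ell=\ln\ln n,\qquad \rho=1-\frac nQ,\qquad \kappa=\sum_{i=1}^m(1-\rho^{a_i}).
\]

\begin{theorem}[Exact rates]\label{thm:rate}
Let \cref{ass:gen} hold.
\begin{itemize}
\item[(a)] The density $L/\kappa$ is a sharp threshold, with $\mu$ averaged over $b$. Hence, for any shares, Phase-$k$ is idle with probability tending to $1-\pi_k/\pi_*$.
\item[(b)] For equal shares, $\OPT=(p/\kappa)(L-\ln\ell+O(1))$ with probability $1-O(L^{-p})$, and
\begin{equation}\label{eq:rate}
\PP(D=d)\sim\binom pd\frac{(p-1)!}{(p-1-d)!}\,\big((p-1)L\ell\big)^{-d}\qquad(1\le d\le p-1).
\end{equation}
In particular, $\PP(\OPTNI>\OPT)\sim p/(\ln n\,\ln\ln n)$.
\end{itemize}
\end{theorem}

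The letters $c$ and $C$ denote positive constants that depend only on $p$ and $A$ and may change from line to line. We have $1/2\le\rho\le1-1/A$ and $2n/A\le m\le An/2$. Since $1-\rho\le1-\rho^{a_i}\le a_i(1-\rho)-(1-\rho)^2$, we also have $cn\le\kappa\le(1-c)n$. Fix a constant $\eta\in(0,1/20)$ so small that $(1-4\eta)n/\kappa\ge1+c$.

The function $\mu$ does not depend on the shares, so we take equal shares in the proof. Until the end of \cref{sec:proof}, \emph{all times are multiplied by $\kappa/p$}. A vector $x$ with $|x|=O(L)$ then admits each link with probability $|x|/\kappa$.

\subsection{Reduction to single terminals}

We first compare $b$ with independent variables, using the embedding of an urn scheme in continuous time~\cite{AthreyaKarlin}. A positive integer variable is \emph{geometric with ratio $\rho$} if it exceeds each integer $h\ge0$ with probability $\rho^h$.

\begin{lemma}\label{lem:yule}
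The vector $b$ can be coupled with vectors $b^-\le b^0\le b^+$, independently of the links, so that the triples $(b_j^-,b_j^0,b_j^+)$ are independent and identically distributed, $b_j^0$ and $b_j^+$ are geometric with ratios $\rho$ and $\rho+O(n^{-1/3})$, and
\[
\PP(b^-\le b\le b^+)=1-O(n^{-1/3}),\qquad \PP(b_j^-\ne b_j^+\mid b_j^+=h)=O(hn^{-1/3}).
\]
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_n$ be independent processes that start at $1$ and jump from $h$ to $h+1$ at rate $h$. Then $Y_j(u)$ is geometric with ratio $1-e^{-u}$ and mean $e^u$. Let $b$ be the state when the total first equals $Q$. A given state is reached by $(Q-n)!/\prod_j(b_j-1)!$ sequences of jumps, each of probability $(n-1)!\prod_j(b_j-1)!/(Q-1)!$. Hence $b$ is uniform.

Let $b^0$ and $b^\pm$ be the states at the times $u_0=\ln(Q/n)$ and $u_\pm=u_0\pm n^{-1/3}$. The totals of $b^\pm$ have means $Q\exp(\pm n^{-1/3})$ and variances $O(n)$, so Chebyshev's inequality gives the first estimate. The second follows from
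\[
\PP(b_j^-=b_j^+=h)=e^{-u_-}(1-e^{-u_-})^{h-1}e^{-2hn^{-1/3}}\ge e^{-Chn^{-1/3}}\,\PP(b_j^+=h).\qedhere
\]
\end{proof}

For a set $J$ of terminals or of origins, let $N_x(J)$ be its set of neighbors along the links admitted by $x$. We write $a(\cdot)$ and $b(\cdot)$ for sums of margins. By the supply--demand theorem~\cite{Gale}, $x$ is feasible if and only if $a(N_x(J))\ge b(J)$ for every set $J$ of terminals. We say that $x$ \emph{serves} terminal $j$ if this inequality holds for $J=\{j\}$.

Fix a set $\Gamma$ of $O(1)$ vectors of norm $(1-2\eta)L$ such that every $x$ with $|x|\ge(1-\eta)L$ lies above one of them. To obtain it, scale $x$ to norm $(1-\eta)L$, round down to multiples of $\eta L/p$, and scale down again.

\begin{lemma}\label{lem:single}
With probability $1-O(n^{-c})$, every $x$ with $(1-\eta)L\le|x|\le2L$ that serves all terminals is feasible.
\end{lemma}

\begin{proof}
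We may assume $b\le b^+$. Suppose that such an $x$ is infeasible, and let $J$ be a minimal set with $a(N_x(J))<b(J)$. Then $|J|\ge2$. The admitted links at $J$ form a connected graph on $J\cup N_x(J)$, since otherwise a component would violate the condition. Let $e_i$ be the number of links between origin $i$ and $J$ with time at most $2L$. Connectedness gives
\begin{equation}\label{eq:excess}
\sum_i(e_i-1)^+\ge|J|-1 .
\end{equation}
Let $I$ be the set of origins outside $N_x(J)$. Then $A|I|\ge a(I)>Q-b(J)\ge n-|J|\ge|N_x(I)|$. Put $n_0=n/L^{1/3}$. For some $y\in\Gamma$, one of the following therefore occurs:
\begin{itemize}
\item[(i)] some $J$ with $n^{1/4}<|J|\le n_0$ has $a(N_y(J))<b^+(J)$;
\item[(ii)] some $J$ with $2\le|J|\le n^{1/4}$ has $a(N_y(J))<b^+(J)$ and satisfies \cref{eq:excess};
\item[(iii)] some $I$ with $1\le|I|\le n_0$ has $|N_y(I)|<A|I|$;
\item[(iv)] $y$ admits no link between some $I$ and $J$ with $|I|,|J|>n_0$.
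\end{itemize}

Fix $y$, and put $q=(1-2\eta)L/\kappa$ and $\sigma_\nu=1-(1-q)^\nu$. Then $\sigma_\nu=(1-o(1))\nu q$ for $\nu\le n/L^2$, and $\sigma_\nu\ge c\nu L^{1/3}/n$ for $\nu\le n_0$. Let $z=\rho^{1-\eta}$. We have $\EE z^{-b_j^+}\le C$ and, by concavity, $1-z^{a_i}\ge(1-\eta)(1-\rho^{a_i})$. For a fixed $J$ of size $\nu\ge1$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\PP\big(a(N_y(J))<b^+(J)\big)\le C^\nu\prod_i\big(1-\sigma_\nu(1-z^{a_i})\big)\le C^\nu e^{-(1-\eta)\kappa\sigma_\nu}.
\end{equation}
For $\nu\le n/L^2$ and large $n$, the right-hand side is at most $n^{-(1-4\eta)\nu}$.

\emph{Case (i).} There are at most $(en/\nu)^\nu$ sets of size $\nu$. They contribute at most $(en^{4\eta-1/4})^\nu$ if $\nu\le n/L^2$, and at most $(CL^2\exp(-cL^{1/3}))^\nu$ if $\nu>n/L^2$.

\emph{Case (ii).} Include the factor $\prod_in^{(e_i-1)^+/2}$ in Markov's inequality. It is at least $n^{(\nu-1)/2}$ under \cref{eq:excess}. The $i$th factor of the product in \cref{eq:chernoff} increases by at most
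\[
\sum_{h\ge2}n^{(h-1)/2}(2p\nu L/\kappa)^h=O(\nu^2L^2n^{-3/2}),
\]
which multiplies the final bound by $\exp(O(\nu^2L^2n^{-1/2}))=e^{o(\nu)}$. The sets of size $\nu\ge2$ thus contribute at most $n^\nu n^{-(\nu-1)/2}n^{-(1-4\eta)\nu}\le n^{(4\eta-1/4)\nu}$.

\emph{Case (iii).} For $|I|=\nu$, the variable $|N_y(I)|$ has law $\mathrm{Bin}(n,\sigma_\nu)$. It is below $A\nu$ with probability at most $\eta^{-A\nu}\EE\eta^{|N_y(I)|}\le C^\nu e^{-(1-\eta)n\sigma_\nu}$. By the choice of $\eta$, the sets of size $\nu\le n/L^2$ contribute at most $(Cn^{-c})^\nu$. Larger sizes contribute at most $(CL^2\exp(-cL^{1/3}))^\nu$.

\emph{Case (iv).} The probability is at most $2^{m+n}\exp(-qn_0^2)\le\exp(-cnL^{1/3})$.

Summing over $\nu$ and $y$ gives $O(n^{-c})$.
\end{proof}

A \emph{column} consists of a requirement and the phases and times of $m$ links, one to each origin. In a random column the requirement is geometric with ratio $\rho$ and independent of the links. Let $\Lambda$ be $n$ times the law of a random column, and let $\Xi$ be a Poisson process of columns with intensity $\Lambda$. A vector is \emph{good} if it serves every column of $\Xi$.

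\begin{lemma}\label{lem:poisson}
The instance and $\Xi$ can be coupled so that, with probability $1-O(n^{-c})$, the feasible vectors and the good vectors coincide in the range $(1-\eta)L\le|x|\le2L$.
\end{lemma}

\begin{proof}
Call a column \emph{exposed} if some $y\in\Gamma$ does not serve it. All other columns are served throughout the range. By \cref{eq:chernoff} with $\nu=1$, terminal $j$ is exposed under the requirement $b_j^+$ with probability $O(n^{4\eta-1})$. By \cref{lem:yule}, the expected number of such terminals with $b_j^-\ne b_j^+$ is at most
\[
O(n^{4\eta}L^2n^{-1/3})+n\,\PP(b_1^+>L^2)=O(n^{-c}).
\]
Together with \cref{lem:single}, this shows that, with probability $1-O(n^{-c})$, a vector in the range is feasible exactly when it serves all terminals under $b^0$. These terminals are $n$ independent random columns. By \cref{eq:BH}, the exposed ones can be coupled to equal the exposed columns of $\Xi$ with probability $1-O(n^{4\eta-1})$.
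\end{proof}

\subsection{The density of the optimal vector}

Let $U_x$ be the set of columns that $x$ does not serve, so that $x$ is good with probability $\exp(-\Lambda(U_x))$. Put $c_0=(1-\rho)/(2+2\rho)$, which is bounded away from zero.

\begin{lemma}\label{lem:mass}
Uniformly for $|x|,|y|\le2L$,
\begin{align}
\Lambda(U_x)&=ne^{-|x|}\big(1+O(L^2/n)\big),\label{eq:one}\\
\Lambda(U_x\cap U_y)&\le n\exp\big(-\tfrac12(|x|+|y|)-c_0|x-y|\big).\label{eq:two}
\end{align}
If the links to at most $p$ specified origins are deleted from every column, both estimates hold up to a factor $1+O(L/n)$.
\end{lemma}

\begin{proof}
Let $A_x$ be the total availability joined to a random column by links that $x$ admits. Then $\Lambda(U_x)=n\,\EE\rho^{A_x}=n\prod_i(1-|x|(1-\rho^{a_i})/\kappa)$, which gives \cref{eq:one}.

A link is admitted by both vectors with probability $|x\wedge y|/\kappa$, where $x\wedge y$ is the entrywise minimum. It is admitted by exactly one with probability $|x-y|/\kappa$. Hence
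\[
\EE\rho^{\max\{A_x,A_y\}}\le\EE\rho^{(A_x+A_y)/2}
=\prod_i\Big(1-\frac{|x\wedge y|}\kappa(1-\rho^{a_i})-\frac{|x-y|}\kappa(1-\rho^{a_i/2})\Big).
\]
Now \cref{eq:two} follows from $1-\rho^{a_i/2}\ge(1-\rho^{a_i})/(1+\rho)$ and $2|x\wedge y|=|x|+|y|-|x-y|$. Deleting a link removes one factor, which is $1-O(L/n)$.
\end{proof}

Let $V$ be the least norm of a good vector. When $V$ is finite, it is almost surely attained by a unique vector $x^*$. Put $G(s)=\PP(V>s)$ and $\lambda=\lambda(s)=ne^{-s}$. Define the \emph{window} $[s_0,s_1]$ by $\lambda(s_0)=6p\ell$ and $\lambda(s_1)=\ell/2$. Its points are $L-\ln\ell+O(1)$. We write $\eps_n$ for any quantity that is $O(e^{-c\ell^2})$, and hence smaller than every power of $1/L$.

We use two facts about Poisson processes. The multivariate Mecke equation~\cite[Theorem~4.4]{LastPenrose} states that, for $f\ge0$, the expected sum of $f(\gamma_1,\dots,\gamma_h;\Xi)$ over $h$-tuples of distinct points of $\Xi$ is $\int\EE f(\gamma_1,\dots,\gamma_h;\Xi\cup\{\gamma_1,\dots,\gamma_h\})\,d\Lambda^h$. The Harris--FKG inequality~\cite[Theorem~20.4]{LastPenrose} states that two events preserved by adding points are non-negatively correlated.

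\begin{lemma}\label{lem:density}
Let $\emptyset\ne S\subseteq[p]$. On the vectors $x$ with support $S$ and norm $s\in[s_0,s_1]$, the law of $x^*$ has a density with respect to Lebesgue measure on $\mathbb{R}^S$, and uniformly this density is
\[
f_S(x)=(1+o(1))\,\lambda^{|S|}e^{-\lambda}G(s)+\eps_n .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\{y\ge0:|y|=s\}$. Every vector above a good vector is good, and $p\ge2$. Hence $V>s$ exactly when $\Delta$ has no good point, and $x^*=x$ exactly when $x$ is the only good point of $\Delta$.

\emph{A formula for the density.} Call a link of a column \emph{critical} if $x$ serves the column but no longer does so when the link is deleted. If $x^*=x$, then for each $k\in S$ there is, almost surely, exactly one Phase-$k$ link of time $x_k$. It is critical, since otherwise $x_k$ could be lowered. Grouping these links by their columns gives a partition $\mathcal P$ of $S$.

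For $\emptyset\ne K\subseteq S$, define a measure $\Lambda_K$ on columns as follows. Choose distinct origins $(i_k)_{k\in K}$. In a random column, give the link to $i_k$ phase $k$ and time $x_k$ for each $k\in K$, and restrict the resulting law to the event that all these links are critical. Sum over the choices of origins and multiply by $n\kappa^{-|K|}$. The time of a link has density $1/\kappa$ in each phase, so the Mecke equation gives
\begin{equation}\label{eq:mecke}
f_S(x)=\sum_{\mathcal P}\int\PP\big(x\text{ is the only point of $\Delta$ good for }\Xi\cup\{\gamma_K\}_{K\in\mathcal P}\big)\prod_{K\in\mathcal P}\Lambda_K(d\gamma_K).
\end{equation}

A column counted by $\Lambda_K$ is not served by $x$ once the chosen links are deleted. By \cref{lem:mass}, $\Lambda_K$ therefore has total mass $O(\lambda)$. If $K=\{k\}$, the link to origin $i$ is critical when the requirement lies in $(A',A'+a_i]$, where $A'$ is the availability reached by the other admitted links. The total mass is then
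\begin{equation}\label{eq:singlemass}
\frac n\kappa\sum_i(1-\rho^{a_i})\,\EE\rho^{A'}=(1+o(1))\lambda .
\end{equation}

\emph{Far points.} Call $y\in\Delta$ \emph{far} if $|y-x|>\ell^2$, and let $Z$ be the set of columns that some far point does not serve. Round the far points down to integer vectors. This produces at most $(L+1)^p$ vectors, each of norm at least $s-p$ and at distance at least $\ell^2-p$ from $x$. So \cref{eq:two}, and its version with deleted links, give
\begin{equation}\label{eq:Z}
\Lambda(U_x\cap Z)=\eps_n,\qquad \Lambda_K(Z)=\eps_n .
\end{equation}

Let $\Phi$ be the event that no far point is good for $\Xi$. Clearly $G(s)\le\PP(\Phi)$. Each point of $\Delta$ that is not far lies below one of $O(\ell^{2p})$ points of $p^{-1}\mathbb{Z}^p$ with norm at most $s+1$. By \cref{eq:one}, each of these is good with probability at most $e^{-\lambda/3}\le e^{-\ell/6}$. Thus, with probability $1-o(1)$, none of them is good. The Harris--FKG inequality now gives
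\begin{equation}\label{eq:Phi}
G(s)\le\PP(\Phi)\le(1+o(1))\,G(s).
\end{equation}

Let $\Xi'=\Xi\setminus U_x$, and let $\Phi'$ be the event that no far point is good for $\Xi'$. By \cref{eq:Z}, $\PP(\Phi')=\PP(\Phi)+\eps_n$. The event that $x$ is good is the event $\Xi=\Xi'$. It is independent of $\Xi'$ and has probability $(1+o(1))e^{-\lambda}$.

\emph{Upper bound.} If no $\gamma_K$ lies in $Z$, the added columns are served by all far points. The event in \cref{eq:mecke} then implies $\Xi=\Xi'$ and $\Phi'$. By \cref{eq:Phi}, its probability is at most $(1+o(1))e^{-\lambda}G(s)+\eps_n$. Tuples with some $\gamma_K\in Z$ contribute $\eps_n$. By \cref{eq:singlemass}, the partition into singletons has total mass $(1+o(1))\lambda^{|S|}$, while all other partitions have mass $O(\lambda^{|S|-1})$. Since $\lambda\to\infty$, the upper bound follows.

\emph{Lower bound.} Keep only the partition into singletons, with columns $\gamma_k$ for $k\in S$, and put $\delta=\ell^{-1/2}$. We exclude the points of $\Delta$ that are not far in two steps.

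First let $\delta\le|y-x|\le\ell^2$. Round $y$ up to a point $y^+$ of $(\delta^2/p)\mathbb{Z}^p$. There are $O(\ell^{3p})$ possible points $y^+$, and they satisfy $s\le|y^+|\le s+\delta^2$ and $|y^+-x|\ge\delta-\delta^2$. By \cref{lem:mass},
\[
\Lambda(U_{y^+}\setminus U_x)\ge\lambda\big(e^{-\delta^2}-O(L^2/n)-e^{-c_0(\delta-\delta^2)}\big)\ge c\sqrt\ell .
\]
So, with probability $1-o(1)$, no such $y$ is good for $\Xi'$. By the Harris--FKG inequality for $\Xi'$, the probability that $x$ is good for $\Xi$ and no $y\in\Delta$ with $|y-x|\ge\delta$ is good for $\Xi$ is at least
\[
(1-o(1))\,e^{-\lambda}\,\PP(\Phi')\ge(1-o(1))\,e^{-\lambda}G(s)+\eps_n .
\]
Adding the columns $\gamma_k$ keeps $x$ good and creates no good point.

Now let $0<|y-x|<\delta$. Since $|y|=|x|$, we have $y_k<x_k$ for some $k\in S$, so $y$ does not admit the chosen critical link of $\gamma_k$. It can serve $\gamma_k$ only if that column has a link admitted by $x+(\delta,\dots,\delta)$ but not by $x$. Criticality depends only on the requirement and on the set of links admitted by $x$. Given these, such a link exists with probability at most $mp\delta/(\kappa-s)=O(\delta)$. Discarding the columns that have one removes a fraction $o(1)$ of each $\Lambda_{\{k\}}$ and excludes all these $y$. With \cref{eq:singlemass}, this proves the lower bound.
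\end{proof}

\subsection{Proof of the exact rates}\label{sec:proof}

\begin{proof}[Proof of \cref{thm:rate}]
(a) Let $0<\eps\le\eta$. By \cref{lem:poisson} and \cref{eq:one}, applied to a vector of norm $(1\pm\eps)L$,
\[
\mu\big((1\pm\eps)L/\kappa\big)=\exp\big(-(1+o(1))n^{\mp\eps}\big)+O(n^{-c}).
\]
So the threshold is sharp, and \cref{thm:limit} applies.

(b) Let $g_d(s)$ be the density of $V$ on the event that $x^*$ has exactly $d$ zero entries. There are $\binom pd$ supports of size $p-d$, and integrating over the vectors of norm $s$ with a given support contributes the factor $s^{p-d-1}/(p-d-1)!$. Since $s\sim L$ in the window, \cref{lem:density} gives, uniformly there,
\begin{equation}\label{eq:gd}
g_d(s)=(1+o(1))\binom pd\frac{(p-1)!}{(p-1-d)!}\,(L\lambda)^{-d}\,\psi(s)G(s)+\eps_n,
\end{equation}
where $\psi(s)=L^{p-1}\lambda^pe^{-\lambda}/(p-1)!$. Summing over $0\le d\le p-1$ shows that $G$ is absolutely continuous in the window, and that almost everywhere
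\begin{equation}\label{eq:ode}
-G'=(1+o(1))\,\psi G+\eps_n .
\end{equation}

We next locate $V$. If $V\le s_0$, then one of $O(L^p)$ points of $p^{-1}\mathbb{Z}^p$ with norm at most $s_0+1$ is good. Each is good with probability at most $e^{-\lambda(s_0)/3}=L^{-2p}$. Hence $\PP(V\le s_0)=O(L^{-p})$.

Fix $\zeta\in(0,1/4]$. On the part of the window where $\lambda\ge(p-1+\zeta)\ell$, we have $\psi=o(1)$. The window has bounded length, so $V$ lies in this part with probability $o(1)$. On the part where $\lambda\le(p-1-\zeta)\ell$, we have $\psi\ge2L^\zeta$, so \cref{eq:ode} gives $G'\le-L^\zeta G+\eps_n$. Integrate this up to the point where $\lambda=(p-1-2\zeta)\ell$. The interval lies in the window and has constant length, so $G=\eps_n$ at its end. Consequently
\[
\PP(V\notin[s_0,s_1])=O(L^{-p}),\qquad \lambda(V)/\ell\to p-1\ \text{ in probability}.
\]

By \cref{eq:ode}, the factor $\psi G$ in \cref{eq:gd} may be replaced by the density $-G'$ of $V$. In the window, $\lambda/\ell$ lies between $1/2$ and $6p$. Bounded convergence therefore shows that the integral of $g_d$ over the window is asymptotic to the right-hand side of \cref{eq:rate}.

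Finally, suppose that the coupling of \cref{lem:poisson} succeeds and $V\in[s_0,s_1]$. No vector of norm $(1-\eta)L$ is then feasible, so no vector of smaller norm is feasible either. Hence $x^*$ is the optimal vector of the instance. The exceptional probability is $O(L^{-p})=o((L\ell)^{-(p-1)})$. Undoing the scaling of the times gives the statement on $\OPT$.
\end{proof}

\begin{remark}[Tightness]\label{rem:tight}
Let $s$ be the point of the window with $\psi(s)=\lambda(s)$. Then
\[
\int_{s_0}^s\psi=\frac{L^{p-1}}{(p-1)!}\int_{\lambda(s)}^{6p\ell}u^{p-1}e^{-u}\,du\to1,
\]
so $G(s)\to1/e$ by \cref{eq:ode}. By \cref{eq:gd} and symmetry, the density of $V$ at $s$, on the event that a given phase is the only idle one, is $(1+o(1))(p-1)/(es)$. This holds uniformly on $[s,s+\ell^{-2}]$, and the resulting probability is much larger than the coupling error. The bound in \cref{thm:largest}(a) is invariant under scaling, so its constant $p-1$ cannot be replaced by one below $(p-1)/e$.
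\end{remark}

\subsection{Integer times}

\begin{corollary}\label{cor:integer}
Let \cref{ass:gen} hold, with equal shares and integer times in $[1,r]$, where $r$ may depend on $n$. Put $v_n=prL/\kappa$.
\begin{itemize}
\item[(a)] $\PP(\OPTNI>\OPT)=O(1/L+1/v_n)$. This tends to $0$ if $r\ln n/n\to\infty$.
\item[(b)] If $v_n\to v<p-1$, and in particular if $r$ is fixed, then $\PP(\OPTNI>\OPT)\to1$.
\item[(c)] If $v_n\to v\in(p-1,\infty)$ and $v$ is not an integer, then $\PP(\OPTNI>\OPT)\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\OPT'$ be the optimal value for the underlying times in $(0,1)$. Then $r\OPT'\le\OPT\le r\OPT'+p$.

(a) By \cref{thm:rate}(b), with probability $1-O(L^{-p})$ the value $\OPT$ lies in a fixed set of $O(v_n/L+1)$ integers, each at least $v_n/2$. Apply \cref{thm:largest}(b) to each of them.

(b) Give $p-1$ phases the bound $(1+\eps)pL/((p-1)\kappa)$ on the underlying times, and give the last phase the bound $0$. For small $\eps$ these bounds are at most $1/r$. By \cref{thm:rate}(a), this vector is feasible with probability tending to one. In that case $\OPT\le p-1<p\le\OPTNI$.

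(c) With probability tending to one, $\OPT\ge r\OPT'>\lfloor v\rfloor$. Fix a vector of positive integers with sum $\lceil v\rceil\ge p$. By \cref{thm:rate}(a), it is feasible with probability tending to one. It is then a minimizer, and hence the vector of phase times of a non-idle optimal solution.
\end{proof}

Outside the exceptional events in their proofs, the conclusions of \cref{thm:rate,cor:integer} are decided by the links with underlying time $O(L/n)$. By \cref{lem:sizes}, both results also hold for the prescribed phase sizes of~\cite{KPK}.

\section{Numerical illustrations}\label{sec:examples}

\subsection{A small instance}

Let $a=(2)$ and $b=(1,1)$, so that both links are used. Phase-$k$ is used when it contains both links or exactly one. For $u\le1$ this gives
\[
\PP(B_k,\ \OPT<u)=\pi_k^2u^2+2\pi_k(1-\pi_k)\,\frac{u^2}2=\pi_ku^2,
\]
as \cref{thm:prop} predicts. The unrestricted probability is $\PP(B_k)=\pi_k(2-\pi_k)$, so the restriction on the optimal value cannot be dropped.

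\subsection{Unequal phase sizes}

The third experiment of~\cite{KPK} varies the share of Phase-1 and divides the remaining links equally between the other two phases. \Cref{tab:shares} lists the limits given by \cref{thm:rate}(a) for these shares. In the first four columns only Phase-1 can be idle in the limit, so its entry is also the limiting probability that non-idleness binds.

\begin{table}[htbp]
\centering
\caption{Limiting probability that a phase is idle ($p=3$, continuous times). The entries are exact limits, not simulation results.}\label{tab:shares}
\begin{tabular}{lccccccc}
\toprule
Share of Phase-1 & $0.05$ & $0.10$ & $0.25$ & $1/3$ & $0.50$ & $0.75$ & $0.90$\\
\midrule
Phase-1 & $17/19$ & $7/9$ & $1/3$ & $0$ & $0$ & $0$ & $0$\\
Each other phase & $0$ & $0$ & $0$ & $0$ & $1/2$ & $5/6$ & $17/18$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Margins for which idle phases persist}

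Both alternatives of \cref{thm:iff} occur. Take one origin of availability $M$ and $(2N-1)M$ unit origins. Take $N$ large terminals of requirement $M$ and $NM$ unit terminals. Let $N\to\infty$, with $M$ growing sufficiently fast, and keep each link with probability $\gamma/N$, where $\ln2<\gamma<1$.

The large origin has $(\gamma+o(1))M<M$ unit neighbors, so it needs a link to a large terminal. Such a link exists with probability tending to $1-e^{-\gamma}$. Suppose that it does, and fill that terminal from the large origin. Let each unit origin adjacent to another large terminal choose one at random. By the law of large numbers, each of these terminals is chosen $(2(1-e^{-\gamma})+o(1))M>M$ times and can be filled. The remaining $NM$ unit origins can be matched to the unit terminals with probability tending to one~\cite{ErdosRenyi}.

Thus $\mu(\gamma/N)\to1-e^{-\gamma}\in(1/2,1)$ for all these $\gamma$. The critical density tends to zero, but no subsequence has a sharp threshold. By \cref{thm:iff}, the binding probability for equal shares stays bounded away from zero.

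\section{Discussion}\label{sec:discussion}

\subsection{Relation to the experiments of Kamalahasan et al.}

The frequencies reported in~\cite{KPK} concern sizes up to $50\times50$, and our results do not contradict them. They show that the frequencies do not approximate a limit. For each fixed time range used there, the binding probability eventually rises to one. For continuous times it falls to zero, but slowly: the leading term $3/(\ln n\,\ln\ln n)$ is still about $0.08$ at $n=10^6$. At $n=50$ this term is $0.56$, against the observed $0.38$, so it should not be used as a numerical estimate at such sizes.

\subsection{Relation to other methods}

The arguments of \cref{sec:rotation,sec:theory} have classical models. \Cref{thm:prop} is a rate conservation argument of the kind used in queueing theory~\cite{Miyazawa}, and the limit $1-\pi_k/\pi_*$ has the form of the ballot theorem~\cite{Takacs}. Expressing participation in an optimal solution through a derivative of the optimal value is familiar from the random assignment problem~\cite[Lemma~5.1]{LinussonWastlund}. The disjointness argument in \cref{lem:return} is the one behind Kac's formula for return times~\cite{Kac}. Samorodnitsky and Shen~\cite{SamorodnitskyShen} use stationarity in a related way to bound the density of the location of a supremum. What we add is the rotation between phases, which makes these arguments available for sums of bottlenecks over an arbitrary set system.

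The proof of \cref{lem:single} follows the usual treatment of minimal violators of Hall's condition in random bipartite graphs~\cite{ErdosRenyi}. The location $\lambda(V)\sim(p-1)\ell$ in \cref{sec:proof} agrees with that found for the Pareto frontier in~\cite[Theorem~1.8(a)]{FNS}. \Cref{lem:density} supplies the further information needed here: the density of the minimizer on every face of the orthant, with an error small enough to measure events of vanishing probability.

\subsection{Limitations and extensions}

The exact identity relies on uniform times and on phases assigned independently of them. It says nothing about phases dictated by geography or schedules. The limit theorems assume a fixed number of phases and a vanishing critical density. For unequal shares we determine the probability that each phase is idle, but not the joint law. When at least two phases are smaller than the largest, we therefore obtain only bounds on the binding probability. \Cref{cor:integer} does not determine the limit when $v_n$ tends to an integer $v\ge p-1$.

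\section{Conclusions}\label{sec:conclusions}

In a random multi-phase transportation problem whose optimal value lies within the range of the link times, a phase is used with probability proportional to its share of the links. Under a sharp threshold, the largest phases are used with probability tending to one, and this fixes the limit for every other phase. For equal shares and vanishing critical density, the non-idleness requirement of~\cite{KPK} is asymptotically inactive exactly when the threshold is sharp. For the margins of that paper, with $p$ equal phases and continuous times, it binds with probability $(p+o(1))/(\ln n\,\ln\ln n)$.

\end{document}
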